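\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,tabularx}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Reg}{\mathrm{Regret}}
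\newcommand{\Qry}{\mathrm{Query}}

\title{A Short Proof of Constant Regret and Query Complexity\\ for Dueling Bandits with Active Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning from human preferences is limited by the cost of labels. For linear contextual dueling bandits with dimension $d$ and gap $\Delta$, Ji, He and Gu (2024) state that their algorithm APPO has regret $\tilde O(d^2/\Delta)$ and makes $\tilde O(d^2/\Delta^2)$ queries, whatever the horizon. We give a short proof of these bounds after correcting one line of the algorithm. A correction is unavoidable: we show that both bounds are false for APPO as printed, because it tests one action and then queries another. In our proof a single log-determinant controls the number of queries, the estimation error and the regret. Mirror descent plays no part, and the only probabilistic theorem we import is Ville's inequality.
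\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) trains a model on comparisons between its responses \citep{christiano}. Each comparison costs human effort, so a learner should ask only when the answer is informative. \citet{ji} study this question for linear contextual dueling bandits. Their algorithm, Active Proximal Policy Optimization (APPO), asks for a label when its optimistic action is uncertain. It then draws the action to be labelled from an exponential-weights policy. Their main result (Theorem~5.1 there) bounds the regret by $\tilde O(d^2/\Delta)$ and the number of queries by $\tilde O(d^2/\Delta^2)$.

Their proof splits the regret into four terms and rests on five lemmas and several imported inequalities. It also treats the labelled action both as the optimistic action and as a sample from the policy, although these two actions can differ. In this paper we remove that conflict and find that most of the proof can be removed with it. We make two contributions.

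\begin{itemize}
\item We prove both bounds in about a page (Theorem~\ref{thm:main}, Appendices~\ref{app:main} and~\ref{app:lemmas}). The rates and the orders of the parameters are those of \citet{ji}. Our one change to APPO is that the policy samples among actions that are uncertain and have a nearly maximal score. The proof also covers APPO with the resampling deleted.
\item We show that the theorem cannot be proved for the unchanged algorithm (Proposition~\ref{prop:counter}). On instances with $d=3$ and two contexts, it has regret at least $\Delta^{-5/3+o(1)}$ and makes at least $\Delta^{-7/3+o(1)}$ queries, for every learning rate. The upper bounds do not use this example.
\end{itemize}

\paragraph{Notation} Vectors and matrices are bold, $\eb_i$ is the $i$-th coordinate vector, and $\|\zb\|_{\bSigma}^2=\zb^\top\bSigma\zb$. Logarithms are natural. The logarithmic factors hidden by $\tilde O$ never involve the horizon $T$. References to the text of \citet{ji} are to its arXiv version.

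\section{Related Work}

\paragraph{Dueling Bandits with Active Queries} \citet{sekhari} prove gap-dependent regret and query bounds for general function classes, with polynomial dependence on the number of actions. \citet{ji} aim to remove that dependence for linear rewards, by combining the estimator of \citet{di} with the policy update of \citet{cai}. Our restriction of the sampling step is in the spirit of the candidate sets of \citet{sekhari}. More recently, \citet{kang} obtains bounded regret for the top-ranked response of greedy RLHF. That result uses a label in every round and needs a gap for every reward in the fitted class.

\paragraph{Selective Sampling} Querying when an elliptical norm exceeds a threshold goes back at least to \citet{cesa}. The argument closest to ours is the analysis of DS-OFUL for linear bandits by \citet{zhang}, which \citet{ji} also follow. We take our outline from it: few rounds are selected, so the confidence radius stays bounded, so the skipped rounds are optimal. Appendix~\ref{app:discussion} compares the proofs.

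\paragraph{Potentials and Confidence Sets} Our tools are classical, and our contribution is to arrange them economically. Telescoping a log-determinant, and using a gap to charge regret to squared widths, appear in \citet{dani} and \citet{abbasi}. Counting large widths is the elliptical potential count argument (\citealp[Exercise~19.3]{lattimore}; \citealp{kim,gales}), and bounding a logarithm by a tangent line is a standard device. The Gaussian integral below is the method of mixtures \citep{delapena,abbasi}. The passage from the likelihood equation to a noise sum follows the idea of \citet{filippi} and \citet{li}.

\section{Preliminaries}

We use the model of \citet{ji}. In round $t$ the learner sees a context $x_t$, drawn independently from a distribution $\mathcal D$, and picks actions $y_t^1,y_t^2$ from a finite set $\cA$. The reward is $r(x,y)=\langle\btheta^*,\bphi(x,y)\rangle$, with $\bphi$ known and $\btheta^*\in\RR^d$ unknown. If the learner queries, it receives $o_t\in\{0,1\}$, whose mean given everything before it is $\sigma\big(r(x_t,y_t^1)-r(x_t,y_t^2)\big)$. With $\cC_t$ the set of queried rounds up to time $t$, the two costs are
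\[
\Reg(T)=\sum_{t=1}^T\Big(\max_y r(x_t,y)-r(x_t,y_t^1)\Big),\qquad \Qry(T)=|\cC_T|.
\]

\begin{assumption}\label{ass:bounded}
We have $\|\btheta^*\|_2\le B$ and $\|\bphi(x,y)\|_2\le L/2$. Two rewards in the same context differ by at most $1$.
\end{assumption}

\begin{assumption}\label{ass:link}
The link $\sigma:\RR\to\RR$ is differentiable, satisfies $\dot\sigma\ge\kappa>0$, and maps $[-1,1]$ into $[0,1]$.
\end{assumption}

\begin{assumption}\label{ass:gap}
The nonzero values of $\max_{y'}r(x,y')-r(x,y)$ have a minimum $\Delta>0$.
\end{assumption}

These assumptions imply $\kappa\le1$ and $\Delta\le\min\{1,LB\}$.

\begin{remark}\label{rem:link}
Assumption~\ref{ass:bounded} covers rewards in $[0,1]$, the range used in Section~4 of \citet{ji}. That paper asks for both $\dot\sigma\ge\kappa$ and $0\le\sigma\le1$, which cannot hold together on all of $\RR$. We keep the derivative bound, which its proof uses at unconstrained estimates, and require $\sigma$ to be a probability only where it generates feedback. The logistic link qualifies once it is continued by its tangent lines outside $[-1,1]$. This does not alter the feedback.
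\end{remark}

\section{Algorithm}

Algorithm~\ref{alg} is APPO with one change, the conditioning in Line~\ref{line:sample}. We describe its three components in turn.

\begin{algorithm}[ht]
\caption{APPO \citep{ji} with restricted sampling}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\lambda,\beta,\Gamma>0$ and $\eta\ge0$
\STATE Let $\bSigma_0=\lambda\mathbf I$, $\cC_0=\emptyset$, and let $\pi_1(\cdot|x)$ be uniform for every $x$
\FOR{$t=1,2,\dots$}
\STATE Observe $x_t$, solve \eqref{eq:mle} for $\hat\btheta_t$, and draw $y_t^2$ uniformly from $\cA$
\STATE Let $g_t$ maximize the score $\hat D_t(x_t,\cdot)$ in \eqref{eq:score}
\IF{$w_t(g_t)\le\Gamma$}
\STATE Play $y_t^1=g_t$ without a query, and carry over $\bSigma$, $\cC$ and $\pi$
\ELSE
\STATE Draw $y_t^1$ from $\pi_t(\cdot|x_t)$ \textbf{conditioned on the set $\cS_t$} in \eqref{eq:set}, and query $o_t$\label{line:sample}
\STATE Let $\bSigma_t=\bSigma_{t-1}+\zb_t\zb_t^\top$ and $\cC_t=\cC_{t-1}\cup\{t\}$
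\STATE Let $\pi_{t+1}(y|x)\propto\pi_t(y|x)\exp\big(\eta\hat D_t(x,y)\big)$ for every $x$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Regularized Estimator} Put $\zb_t(x,y)=\bphi(x,y)-\bphi(x_t,y_t^2)$ and $\zb_t=\zb_t(x_t,y_t^1)$. The estimate $\hat\btheta_t$ solves
\begin{equation}\label{eq:mle}
\lambda\btheta+\sum_{s\in\cC_{t-1}}\big[\sigma(\langle\btheta,\zb_s\rangle)-o_s\big]\zb_s=\mathbf 0.
\end{equation}
The left side is the gradient of a strongly convex function, so there is exactly one solution.\footnote{The displayed equation in Section~4 of \citet{ji} has the sign of the sum reversed. The proof of their Lemma~E.2 uses \eqref{eq:mle}.}

\paragraph{Query Criterion} The score and the width of an action are
\begin{equation}\label{eq:score}
\hat D_t(x,y)=\min\big\{\langle\hat\btheta_t,\zb_t(x,y)\rangle+\beta\|\zb_t(x,y)\|_{\bSigma_{t-1}^{-1}},\,1\big\},\qquad
w_t(y)=\|\zb_t(x_t,y)\|_{\bSigma_{t-1}^{-1}}.
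\end{equation}
A query is made when the top-scoring action $g_t$ has width above $\Gamma$. We abbreviate $w_t=w_t(y_t^1)$.

\paragraph{Restricted Sampling} In a queried round, the printed APPO draws $y_t^1$ from $\pi_t(\cdot|x_t)$ on all of $\cA$. We confine the draw to
\begin{equation}\label{eq:set}
\cS_t=\big\{y:\ w_t(y)>\Gamma\ \text{ and }\ \hat D_t(x_t,g_t)-\hat D_t(x_t,y)\le\beta w_t(y)\big\}.
\end{equation}
The draw is well defined, because $g_t\in\cS_t$ in such a round and $\pi_t$ has full support.

\section{Theoretical Analysis}\label{sec:theory}

Our main result gives both bounds with explicit constants.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:bounded}--\ref{ass:gap} hold. Let $\delta\in(0,1)$ and $\iota=\log\frac{18dLB}{\kappa\Delta\delta}$. Run Algorithm~\ref{alg} with
\[
\lambda=B^{-2},\qquad \beta=\frac{3\sqrt{d\iota}}{\kappa},\qquad \Gamma=\frac{\Delta}{3\beta},
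\]
and any $\eta\ge0$. Then, with probability at least $1-\delta$, for all $T$ simultaneously,
\[
\Reg(T)\le\frac{972\,d^2\iota^2}{\kappa^2\Delta}=\tilde O(d^2/\Delta).
\]
Moreover, on every run and for all $T$,
\[
\Qry(T)\le\frac{972\,d^2\iota^2}{\kappa^2\Delta^2}=\tilde O(d^2/\Delta^2).
\]
\end{theorem}

\begin{remark}
The proof uses Line~\ref{line:sample} only through the fact that $y_t^1\in\cS_t$. It therefore also covers the choice $y_t^1=g_t$, which is APPO with the resampling deleted. The contexts and the baselines $y_t^2$ may be chosen by an adaptive adversary, and no factor $\log|\cA|$ appears.
\end{remark}

The next result explains why we had to change the algorithm.

\begin{proposition}\label{prop:counter}
Fix a link satisfying Assumption~\ref{ass:link}. There is a sequence of instances satisfying Assumptions~\ref{ass:bounded} and~\ref{ass:gap}, with $d=3$, $B=1$, $L=2$, two contexts, $\Delta\to0$, and $|\cA|$ and $T$ polynomial in $1/\Delta$, for which the following holds. Run Algorithm~\ref{alg} without the conditioning in Line~\ref{line:sample}, with $\lambda=1$, $\Gamma=\Delta^{1+o(1)}$, $\beta=\Delta^{o(1)}$, any $\eta\ge0$ and any tie-breaking rule. Then, with probability $1-o(1)$,
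\[
\Reg(T)\ge\Delta^{-5/3+o(1)}\qquad\text{and}\qquad\Qry(T)\ge\Delta^{-7/3+o(1)}.
\]
\end{proposition}

\begin{remark}
These parameter ranges contain the settings of \citet{ji}, with any constants and logarithmic factors. So neither of their bounds holds for the printed algorithm, even if powers of $\log T$ and $\log|\cA|$ are allowed. Their practical method ADPO and its experiments are not affected.
\end{remark}

\section{Conclusion and Future Work}

Once the queried action is required to be uncertain and nearly top-scoring, the regret and query bounds claimed for APPO follow from one log-determinant and one supermartingale. With unrestricted sampling both bounds fail. We have not determined the true worst-case rates of the unrestricted algorithm.

\appendix

\section{Further Discussion of Earlier Proofs}\label{app:discussion}

\subsection{Comparison with \citet{ji} and \citet{zhang}}

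The table shows what replaces each step of the original argument.

\begin{center}\small
\begin{tabularx}{\textwidth}{lXX}
\toprule
Step & \citet{ji} & This paper\\
\midrule
Query count & Elliptical potential lemma, then a lemma on $x\ge a\log x+b$ & A linear inequality for the log-determinant\\
Estimation & Matrix Taylor expansion, an imported self-normalized bound, and a second determinant estimate & One inner product and one Gaussian integral, with the same log-determinant\\
Parameters & Three nested logarithms and a second implicit inequality & One logarithm, checked by substitution\\
Queried rounds & Cauchy--Schwarz over rounds, the potential lemma again, mirror descent, Pinsker and Azuma--Hoeffding & The sum that already bounds the query count\\
\bottomrule
\end{tabularx}
\end{center}

Only the removal of mirror descent, Pinsker and Azuma--Hoeffding is due to the changed algorithm. The analysis of \citet{zhang} has neither a policy nor a link function. It still solves an implicit inequality for the count, converts the count back into a confidence radius, tunes three nested logarithms, and treats the regret of the selected rounds separately. We avoid these steps by bounding the log-determinant itself, since it is the quantity that every later step needs.

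\subsection{The Gap in the Original Argument}

The proof of Lemma~E.1 in \citet{ji} uses $w_t\ge\Gamma$ in every queried round. The test guarantees this for $g_t$, but $\bSigma_t$ is updated with the resampled action. In addition, the bound on their term $J_3$ treats the context of a queried round as a sample from $\mathcal D$, although the decision to query depends on that context. The example in Appendix~\ref{app:counter} exploits both points.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We need two lemmas about the quantity
\[
V_t=\log\det(\bSigma_t/\lambda),\qquad \lambda=B^{-2}.
\]
The first says that each query increases $V_t$, and that $V_t$ is nevertheless bounded.

\begin{lemma}\label{lem:potential}
Let $0<\Gamma\le\min\{1,LB\}$. If $w_s>\Gamma$ for all $s\in\cC_t$, then
\[
\Gamma^2|\cC_t|\ \le\ \Gamma\sum_{s\in\cC_t}\min\{1,w_s\}\ \le\ 2V_t\ \le\ 8d\log(2LB/\Gamma).
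\]
\end{lemma}

The second says that $V_t$ also bounds the estimation error.

\begin{lemma}\label{lem:confidence}
For any rule of choosing actions and queries, with probability at least $1-\delta$,
\[
\kappa^2\|\hat\btheta_{t+1}-\btheta^*\|_{\bSigma_t}^2\le1+V_t+2\log(1/\delta)\qquad\text{for all }t\ge0.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\kappa\le1$ and $\Delta\le\min\{1,LB\}$, we have $\iota\ge\max\{1,\log(1/\delta)\}$, $\beta\ge1$ and $\Gamma\le\min\{1,LB\}$. Also
\[
\frac{2LB}{\Gamma}=\frac{18LB\sqrt{d\iota}}{\kappa\Delta}\le e^{\iota}\sqrt\iota\le e^{3\iota/2}.
\]
Each queried action lies in $\cS_t$, so Lemma~\ref{lem:potential} applies. It gives $V_t\le6d\iota$ for all $t$, and
\begin{equation}\label{eq:sum}
|\cC_T|\le\frac1\Gamma\sum_{t\in\cC_T}\min\{1,w_t\}\le\frac{12d\iota}{\Gamma^2}=\frac{972\,d^2\iota^2}{\kappa^2\Delta^2}.
\end{equation}
This is the query bound.

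For the regret, work on the event of Lemma~\ref{lem:confidence}. There $\|\hat\btheta_t-\btheta^*\|_{\bSigma_{t-1}}\le\beta$ for all $t$, because $1+6d\iota+2\iota\le9d\iota$. The true advantage $D_t(y)=r(x_t,y)-r(x_t,y_t^2)$ is at most $1$, so the Cauchy--Schwarz inequality gives
\[
D_t(y)\le\hat D_t(x_t,y)\le D_t(y)+2\beta w_t(y)\qquad\text{for all }y.
\]
Hence the regret $R_t=\max_yD_t(y)-D_t(y_t^1)$ of round $t$ satisfies
\[
R_t\le\hat D_t(x_t,g_t)-\hat D_t(x_t,y_t^1)+2\beta w_t.
\]
Without a query, $y_t^1=g_t$ and $R_t\le2\beta\Gamma<\Delta$, which forces $R_t=0$. With a query, $y_t^1\in\cS_t$ and $R_t\le\min\{1,3\beta w_t\}\le3\beta\min\{1,w_t\}$. Since $3\beta=\Delta/\Gamma$,
\[
\Reg(T)\le\frac\Delta\Gamma\sum_{t\in\cC_T}\min\{1,w_t\},
\]
and \eqref{eq:sum} gives the regret bound.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:potential}}

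\begin{proof}
A query in round $s$ adds $\zb_s\zb_s^\top$ to $\bSigma_{s-1}$ and so multiplies its determinant by $1+w_s^2$. Since $2\log(1+\xi)\ge\xi$ on $[0,1]$,
\[
\Gamma^2\le\Gamma\min\{1,w_s\}\le\min\{1,w_s^2\}\le2\log(1+w_s^2)=2(V_s-V_{s-1}).
\]
Summing over $s\in\cC_t$ gives the first two inequalities. For the third, let $a=(\Gamma/(2LB))^2\le1$ and apply $\log\xi\le\xi-1$ to the eigenvalues of $a\bSigma_t/\lambda$:
\[
V_t+d\log a\le a\operatorname{tr}(\bSigma_t/\lambda)-d\le a\big(d+L^2B^2|\cC_t|\big)-d\le\frac{\Gamma^2|\cC_t|}{4}\le\frac{V_t}{2}.
\]
Thus $V_t\le2d\log(1/a)=4d\log(2LB/\Gamma)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:confidence}}

\begin{proof}
Let $\epsilon_s=o_s-\sigma(\langle\btheta^*,\zb_s\rangle)$, $\Zb_t=\sum_{s\in\cC_t}\epsilon_s\zb_s-\lambda\btheta^*$ and $\vb=\hat\btheta_{t+1}-\btheta^*$. Taking the inner product of \eqref{eq:mle} with $\vb$ gives
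\[
\langle\vb,\Zb_t\rangle=\lambda\|\vb\|_2^2+\sum_{s\in\cC_t}\big[\sigma(\langle\hat\btheta_{t+1},\zb_s\rangle)-\sigma(\langle\btheta^*,\zb_s\rangle)\big]\langle\vb,\zb_s\rangle\ge\kappa\|\vb\|_{\bSigma_t}^2,
\]
where we used $\dot\sigma\ge\kappa$ and $\kappa\le1$. By Cauchy--Schwarz, $\kappa\|\vb\|_{\bSigma_t}\le\|\Zb_t\|_{\bSigma_t^{-1}}$. To bound the right side, complete the square in the Gaussian integral
\[
M_t:=\Big(\frac{\lambda}{2\pi}\Big)^{d/2}\int_{\RR^d}\exp\Big(\langle\ub,\Zb_t\rangle-\tfrac12\|\ub\|_{\bSigma_t}^2\Big)\,\mathrm d\ub
=\exp\Big(\tfrac12\|\Zb_t\|_{\bSigma_t^{-1}}^2-\tfrac12V_t\Big).
\]
A round without a query leaves the integrand unchanged. A query in round $t$ multiplies it by $\exp(h\epsilon_t-h^2/2)$, where $h=\langle\ub,\zb_t\rangle$. Given everything before $o_t$, the noise $\epsilon_t$ has mean zero and lies in $[-1,1]$. By convexity, the conditional mean of $e^{h\epsilon_t}$ is at most $\cosh h\le e^{h^2/2}$. Integrating over $\ub$ shows that $M_t$ is a nonnegative supermartingale.

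Finally $M_0=\exp(\lambda\|\btheta^*\|_2^2/2)\le e^{1/2}$. By Lemma~\ref{lem:ville}, with probability at least $1-\delta$ we have $M_t\le e^{1/2}/\delta$ for all $t$. Taking logarithms gives $\|\Zb_t\|_{\bSigma_t^{-1}}^2\le1+V_t+2\log(1/\delta)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

APPO updates its policy at every context after each query; see the proof of Lemma~E.5 in \citet{ji}. In our example, the queries made in a common context push the policy away from the best action of a rare context. Undoing this takes many uninformative queries.

\begin{proof}
\textbf{The instance.} Let $n$ be a large integer, $T=n^{18}$ and $m=n^{19}$. The contexts are $1$ and $2$, and context $2$ has probability $n^{-9}$. There are $m^2$ actions: $m$ of type $+$, $m$ of type $-$, one special action $c$, and the remaining \emph{null} actions. Set
\[
\bphi(1,\pm)=\pm\eb_1,\qquad\bphi(2,\pm)=\pm\eb_2/n,\qquad\bphi(2,c)=\eb_3/n^2,\qquad\btheta^*=(n^{-3},0,1/2),
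\]
and let all other features be zero. Then $\Delta=n^{-3}$, and in context $2$ every action except $c$ has regret $1/(2n^2)$. Put $N=\Gamma^{-2}-1=n^{6+o(1)}$. We must show that $\Reg(T)\ge n^{5+o(1)}$ and $\Qry(T)\ge n^{7+o(1)}$.

\medskip\noindent\textbf{Four likely events.} Each of the following holds during the first $T$ rounds with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] The first $n^8$ contexts equal $1$, and context $2$ occurs at least $n^8$ times. This follows from a union bound and Chebyshev's inequality.
\item[(b)] Every baseline $y_t^2$ is null. This fails with probability at most $T(2m+1)/m^2\le3/n$.
\item[(c)] The action $c$ is never drawn in a round with $\pi_t(c|x_t)\le1/m$. This fails with probability at most $T/m=1/n$.
\item[(d)] Always $\|\hat\btheta_t-\btheta^*\|_{\bSigma_{t-1}}\le\rho$, where $\rho=O(\sqrt{\log n})$. This is Lemma~\ref{lem:confidence} with $\delta=1/n$ and $V_t\le3\log(1+4T)$.
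\end{enumerate}
Assume all four. By (b), actions with zero feature have score zero, and each $\zb_t$ is a multiple of a coordinate vector. Hence $\bSigma_t$ is diagonal and \eqref{eq:mle} splits by coordinates. A coordinate that no query has touched has estimate $0$ and diagonal entry $1$.

\medskip\noindent\textbf{The common context.} In context $1$, at least one of the types $\pm$ has a positive score, so $g_t$ is of type $+$ or $-$. Its width is $(1+k)^{-1/2}$, where $k$ counts the earlier queries in context $1$ that drew one of these types. A round in context $1$ is therefore queried exactly when $k<N$.

Suppose $k<N$ still holds after round $n^8$. Then all these rounds were queried, and more than $n^8-N$ of them played an action with zero feature and regret $n^{-3}$. Both lower bounds follow. We may therefore assume that at least $N$ queries were made by round $n^8$, and that context $1$ is never queried again.

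\medskip\noindent\textbf{The rare context.} Consider any round $t$ before which $c$ has not been queried in context $2$. Put $b_t=\|\eb_2/n\|_{\bSigma_{t-1}^{-1}}\le1/n$. By (d), $|\hat\theta_{t,2}|/n\le\rho b_t$. Therefore
\begin{equation}\label{eq:rare}
\hat D_t(2,\pm)=\pm\hat\theta_{t,2}/n+\beta b_t\le(\rho+\beta)b_t,\qquad\hat D_t(2,c)=\beta/n^2.
\end{equation}
These numbers are $o(1)$, so the truncation in \eqref{eq:score} is inactive.

If $x_t=2$, the round is queried. Indeed, $g_t$ has score at least $\beta/n^2$, so it is not null. If $g_t=c$, its width is $n^{-2}>\Gamma$. If $g_t$ has type $\pm$, then by \eqref{eq:rare} its width is $b_t\ge\beta/((\rho+\beta)n^2)=n^{-2+o(1)}>\Gamma$.

Actions of the same type have equal probability, which we denote by $\pi_t(\pm|2)\le1/m$. The policy update and \eqref{eq:rare} give
\[
\log\frac{\sqrt{\pi_t(+|2)\,\pi_t(-|2)}}{\pi_t(c|2)}=\eta\beta\sum_{s\in\cC_{t-1}}\big(b_s-n^{-2}\big).
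\]
While the sum is nonnegative, $\pi_t(c|2)\le1/m$, so by (c) the action $c$ is not drawn. Each of the at least $N$ queries made by round $n^8$ has $b_s=1/n$ and contributes $(n-1)/n^2$ to the sum. Every later query is in context $2$ and contributes at least $-1/n^2$.

Let $K=\lfloor(n-1)N\rfloor=n^{7+o(1)}$. By (a), context $2$ occurs at least $K$ times. By induction, each of its first $K$ occurrences is a query in which $c$ is not drawn. Hence $\Qry(T)\ge K$ and $\Reg(T)\ge K/(2n^2)=n^{5+o(1)}$.
\end{proof}

\begin{remark}
The example does not depend on the conventions of Remark~\ref{rem:link}. Appending a constant feature $1$ with coefficient $1/2$ moves the rewards into $[0,1]$ and leaves the run unchanged. The example also works for the ordinary logistic link. Event (d) is needed only to bound $\hat\theta_{t,2}$, which is the root of a strictly increasing scalar equation. The root for the continued link satisfies $|\hat\theta_{t,2}|/n<1$, so it is also the root for the ordinary link.
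\end{remark}

\section{Auxiliary Lemma}

\begin{lemma}[\citealp{ville}; see \citealp{lattimore}, Theorem~3.9]\label{lem:ville}
If $(M_t)_{t\ge0}$ is a nonnegative supermartingale and $a>0$, then $\mathbb P(\sup_tM_t\ge a)\le\mathbb E[M_0]/a$.
\end{lemma}

\end{document}
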